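\documentclass{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\al}{\alpha}
\newcommand{\de}{\delta}
\newcommand{\vp}{\varphi}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\tS}{\widetilde{S}}
\newcommand{\bp}{\bar p}
\renewcommand\leq\leqslant
\renewcommand\geq\geqslant

\begin{document}
\title[A short proof of uniqueness for composable entropies]{A short proof of the uniqueness theorem\\ for trace-form entropies\\ with a $C^1$ composition law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
An entropy is composable when its value on a pair of independent
systems is a function of its values on each of them. Enciso and
Tempesta showed that if this function is of class~$C^1$, a nonzero
entropy $\sum_i f(p_i)$ with $f(0)=f(1)=0$ and
$f\in C^2((0,1))\cap C^1([0,1])$ is a multiple of a Tsallis entropy.
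We give a short proof that uses only the mean value theorem and
Cauchy's functional equation.

The function~$f$ is never differentiated, so it need only be
continuous. The same proof therefore covers the Boltzmann--Gibbs
entropy and the Tsallis entropies of index $0<q<1$. An example shows
that continuity of the composition law would not be enough.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Since the work of Shannon~\cite{Shannon} and Khinchin~\cite{Khinchin},
entropies have been classified by the way they behave when systems are
put together. The Boltzmann--Gibbs entropy is additive over independent
systems, and so are the entropies of R\'enyi~\cite{Renyi}. Those of
Havrda--Charv\'at~\cite{HC} and Tsallis~\cite{Tsallis} are not, but
for them the entropies of the parts still determine that of the whole.

This weaker property is called \emph{composability}, and it is the
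basic axiom of the theory of group entropies~\cite{Tempesta}. If two
independent systems have probability distributions
$p=(p_1,\dots,p_W)$ and $r=(r_1,\dots,r_{W'})$, their joint
distribution is $p\otimes r:=(p_ir_j)_{i,j}$. An entropy~$S$ is
composable, with \emph{composition law}~$\Phi$, if
\begin{equation}\label{composable}
S(p\otimes r)=\Phi(S(p),S(r))
\end{equation}
for all distributions $p$ and~$r$. Throughout, the number of states is
finite but arbitrary, and probabilities may vanish.

We shall be concerned with entropies in \emph{trace form},
\begin{equation}\label{Sf}
S(p)=\sum_i f(p_i)\,,\qquad f\in C([0,1])\,,\qquad f(0)=f(1)=0\,.
\end{equation}
The Tsallis entropy of index $q>0$ is the one generated by
\[
f_q(t):=\frac{t-t^q}{q-1}\quad (q\neq1)\,,\qquad f_1(t):=t\ln\frac1t\,,
\]
the case $q=1$ being Boltzmann--Gibbs. A direct computation shows that,
for $c\neq0$, the entropy generated by $cf_q$ is composable with the law
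\begin{equation}\label{law}
\Phi(x,y)=x+y+\frac{1-q}c\,xy\,.
\end{equation}

Let $I$ be the set of values taken by an entropy~\eqref{Sf}. The values
on $W$-state distributions form an interval containing~$0$ for
each~$W$, so $I$ is also such an interval.
Condition~\eqref{composable} only involves $\Phi$ on $I\times I$, so we
regard~$\Phi$ as a function on this set. It is \emph{of class~$C^1$} if
it has continuous partial derivatives there, taken to be one-sided at
any endpoint that belongs to~$I$.

Our aim is to give a short proof of the uniqueness theorem of Enciso
and Tempesta~\cite[Theorem~1]{ET}. We obtain it in the following
stronger form.

\begin{theorem}\label{T.main}
Let $S$ be given by~\eqref{Sf}, with $f$ continuous and not identically
zero. If $S$ is composable with a law~$\Phi$ of class~$C^1$, then
\[
f=c\,f_q
\]
for some $q>0$ and $c\neq0$, and $\Phi$ is given by~\eqref{law} on
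$I\times I$. Moreover, $c>0$ if $f\geq0$, and $q>1$ if $f\in C^1([0,1])$.
\end{theorem}

The statement in~\cite{ET} is the case where $f$ is nonnegative and of
class $C^2((0,1))\cap C^1([0,1])$, the zero function being tacitly
excluded there. That regularity rules out all indices $q\leq1$.

The second theorem of~\cite{ET} deals with entropies modeled on that of
R\'enyi,
\begin{equation}\label{S2}
\tS(p)=g\Big(\sum_i h(p_i)\Big)\,,\qquad h(0)=g(h(1))=0\,.
\end{equation}
It follows from the first by a change of variables, again with no
differentiability assumption on the function under the sum.

\begin{theorem}\label{T.main2}
Let $\tS$ be given by~\eqref{S2}, where $h$ is continuous on $[0,1]$
and $g$ is of class~$C^1$, with $g'\neq0$, on an interval containing
all the sums $\sum_ih(p_i)$. Then $\tS$ is composable, with a law of
class~$C^1$ on the square of its range, if and only if
\[
h(t)=at+c\,f_q(t)
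\]
for some $a,c\in\RR$ and $q>0$. When $h\in C^1([0,1])$ one can take $q>1$.
\end{theorem}

Several related uniqueness results are known. Hotta and
Joichi~\cite{HJ} treated smooth~$f$ under series expansion hypotheses.
Petersen~\cite{Petersen} assumed that $f$ is analytic and strictly
concave. Recently, Bom and Bessa~\cite{BB} treated continuous~$f$ when
$S$ is unbounded above, which leads to $q\leq1$; they
need~\eqref{composable} only for two suitable uniform distributions~$r$.
The last two results assume no regularity of~$\Phi$, so they are not
contained in Theorem~\ref{T.main}. Nor do they contain the theorem
of~\cite{ET}, in which $f$ need not be concave or analytic and $S$ is
always bounded.

We end the Introduction by describing the proof and what it owes to
these works. As in~\cite{Petersen,ET}, we first find the law and
then~$f$. For the first step we use an observation made in both papers:
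the effect on a trace of perturbing a few probabilities does not depend
on the remaining ones. There the perturbation is an infinitesimal
transfer of mass between two states. One must then divide by a
difference of values of~$f'$, and check that the remaining
probabilities sweep out enough values of the entropy; Petersen uses
strict concavity for both purposes. We subdivide a state instead.
Subdivisions are also used in~\cite{BB}, where unboundedness serves to
produce every positive increment of the entropy. The point of our
argument is that a single sequence of nonzero increments tending to
zero suffices, and that every nonzero continuous~$f$ supplies one. This
gives one formula, Equation~\eqref{key} below, from which the law can
be read off on all of $I\times I$.

For the second step, the proof in~\cite{ET} takes a mixed second
variation, passes to the boundary of the simplex and integrates a
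second-order differential equation. None of this is necessary. Once the
law is known one faces a classical functional equation
\cite{CM,BN,Losonczi}, which can be solved by testing it on rational
distributions. We claim no novelty for this step: we use the same
distributions as~\cite[Theorem~1]{Petersen}, and only shorten the
computation by isolating it as a one-variable lemma.

That lemma is given in Section~\ref{S.lemma}, and the two theorems are
proved in Sections~\ref{S.proof} and~\ref{S.proof2}. In
Section~\ref{S.remarks} we show that Theorem~\ref{T.main} fails for
laws that are merely continuous.

\section{A lemma on vanishing traces}
\label{S.lemma}

The following fact turns identities between traces into pointwise ones.

\begin{lemma}\label{L.zero}
If $F\in C([0,1])$ and $\sum_iF(p_i)=0$ for every probability
distribution~$p$, then $F\equiv0$.
\end{lemma}

\begin{proof}
The uniform distribution gives $F(\frac1n)=0$. The distribution
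$(\frac kn,\frac1n,\dots,\frac1n)$ then gives $F(\frac kn)=0$ for
$1\leq k\leq n$, and these points are dense in $[0,1]$.
\end{proof}

\section{Proof of Theorem~\ref{T.main}}
\label{S.proof}

Since $f\not\equiv0$, Lemma~\ref{L.zero} lets us fix a distribution
$w=(w_1,\dots,w_N)$ with $S(w)\neq0$.

\subsubsection*{Step 1: Subdividing one state determines the law}

Splitting a state of probability~$u$ in the proportions~$w$ changes the
entropy by
\[
d(u):=\sum_l f(uw_l)-f(u)\,.
\]
This function is continuous on $[0,1]$, with $d(0)=0$ and
$d(1)=S(w)\neq0$. Set $\de:=\inf\{u:d(u)\neq0\}$. Then $d$ vanishes on
$[0,\de]$, and we can fix a sequence $u_k\to\de$ with $d(u_k)\neq0$.

Given a distribution~$p$, add a state of probability~$u$ and then split it:
\[
p(u):=\big((1-u)p,\;u\big)\,,\qquad
\bp(u):=\big((1-u)p,\;uw_1,\dots,uw_N\big)\,.
\]
The terms involving~$p$ cancel when we subtract the entropies, so for
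every distribution~$r$,
\[
S(\bp(u))-S(p(u))=d(u)\,,\qquad
S(\bp(u)\otimes r)-S(p(u)\otimes r)=\sum_j d(ur_j)\,.
\]
By~\eqref{composable}, the ratio $\sum_jd(u_kr_j)/d(u_k)$ is therefore
the difference quotient of $\Phi(\cdot,S(r))$ between the points
$S(p(u_k))$ and $S(\bp(u_k))$ of~$I$. Both points tend to $S(p(\de))$,
because $d(\de)=0$. The mean value theorem and the continuity of
$D_1\Phi$, the derivative in the first variable, give
\begin{equation}\label{key}
D_1\Phi\big(S(p(\de)),S(r)\big)=\lim_{k\to\infty}\frac{\sum_jd(u_kr_j)}{d(u_k)}=:m(r)\,,
\end{equation}
where the right-hand side does not involve~$p$.

This formula forces $\de=0$. Indeed, its left-hand side shows that
$m(s,1-s)$ is continuous in $s\in[0,1]$, and clearly $m(1,0)=1$. But if
$\de>0$ and $0<s<1$, then $su_k$ and $(1-s)u_k$ lie in $[0,\de]$ for
large~$k$, so that $m(s,1-s)=0$.

Hence $S(p(\de))=S(p)$, which is an arbitrary point of~$I$,
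and~\eqref{key} says that $\Phi(\cdot,S(r))$ has constant slope $m(r)$
on~$I$. Its value at~$0$ is $S(r)$, by~\eqref{composable} with $p=(1)$.
Thus
\[
S(p\otimes r)=S(r)+m(r)\,S(p)\,.
\]
The symmetry $S(w\otimes r)=S(r\otimes w)$ now yields
$m(r)=1+\al S(r)$, with $\al:=(m(w)-1)/S(w)$. We have proved that
\begin{equation}\label{formPhi}
\Phi(x,y)=x+y+\al xy\qquad\text{on }I\times I\,.
\end{equation}

\subsubsection*{Step 2: The law determines~$f$}

In terms of the continuous function
\[
E(s,t):=f(st)-tf(s)-sf(t)-\al f(s)f(t)\,,
\]
Equations~\eqref{composable} and~\eqref{formPhi} say that
$\sum_{i,j}E(p_i,r_j)=0$ for all $p$ and~$r$. Applying
Lemma~\ref{L.zero} to $s\mapsto\sum_jE(s,r_j)$, and then to
$t\mapsto E(s,t)$, we get $E\equiv0$. That is, $\vp(t):=f(t)/t$ satisfies
\[
\vp(st)=\vp(s)+\vp(t)+\al\,\vp(s)\vp(t)\,,\qquad 0<s,t\leq1\,.
\]
Recall Cauchy's theorem that a continuous additive function on
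$[0,\infty)$ is linear. Equivalently, a continuous function on $(0,1]$
that turns products into sums is a multiple of $\ln t$.

If $\al=0$, this applies to~$\vp$ and gives $f=cf_1$, with $c\neq0$
since $f\not\equiv0$.

If $\al\neq0$, the function $\psi:=1+\al\vp$ satisfies
$\psi(st)=\psi(s)\psi(t)$. It is positive, because
$\psi(t)=\psi(t^{1/n})^n$ and $\psi(t^{1/n})\to\psi(1)=1$. Cauchy's
theorem applied to $\ln\psi$ gives $\psi(t)=t^{q-1}$ for some real~$q$, so
\[
f(t)=\frac{t^q-t}\al\,.
\]
Here $q>0$ since $f(t)\to0$ as $t\to0$, and $q\neq1$ since
$f\not\equiv0$. Thus $f=cf_q$ with $c=(1-q)/\al$.

In both cases $\al=(1-q)/c$, so~\eqref{formPhi} is~\eqref{law}.
Finally, $f_q$ is positive on $(0,1)$ and has a finite derivative
at~$0$ only for $q>1$, which gives the last sentence of the theorem.
\qed

\section{Proof of Theorem~\ref{T.main2}}
\label{S.proof2}

Put $a:=h(1)$ and $f(t):=h(t)-at$, and let $S$ be the
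entropy~\eqref{Sf} generated by~$f$. Then $\tS=G\circ S$ with
$G(x):=g(a+x)$. If $f\equiv0$, then $\tS\equiv0$ is trivially composable
and $h$ has the stated form with $c=0$ and any~$q$.

Otherwise, $G$ is a $C^1$ diffeomorphism from~$I$ onto the range
of~$\tS$. A composition law takes its values in the range of its
entropy, so the relation
\[
\widetilde\Phi(G(x),G(y))=G(\Phi(x,y))
\]
converts a $C^1$ law~$\widetilde\Phi$ for~$\tS$ into a $C^1$ law~$\Phi$
for~$S$, and conversely. By Theorem~\ref{T.main} and~\eqref{law}, these
laws exist exactly when $f=cf_q$ for some $c\neq0$ and $q>0$, and then
$q>1$ if $h\in C^1([0,1])$. Explicitly,
\[
\widetilde\Phi(x,y)=G\Big(G^{-1}(x)+G^{-1}(y)+\frac{1-q}c\,G^{-1}(x)\,G^{-1}(y)\Big)\,.
\]
This proves the theorem. \qed

\section{The case of merely continuous composition laws}
\label{S.remarks}

Since the smoothness of~$f$ has turned out to be superfluous, one may
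ask whether the same is true of~$\Phi$. It is not, even for functions
as regular as those considered in~\cite{ET}.

\begin{proposition}\label{P.example}
Let $h(t):=\max\{2t-1,0\}^3$ and $f(t):=t-h(t)$. Then $f$ is
nonnegative, concave and of class $C^2([0,1])$, it vanishes at $0$
and~$1$, and it is not a multiple of any~$f_q$. Nevertheless, the
entropy~\eqref{Sf} is composable with a continuous law.
\end{proposition}

\begin{proof}
The function $h$ is convex and of class~$C^2$, with $h(0)=0$ and
$h(1)=1$, and no $f_q$ is linear on $[0,\frac12]$. This gives the
assertions about~$f$.

Let $M(p):=\max_ip_i$. At most one probability exceeds~$\frac12$, so
$S(p)=1-h(M(p))$ and $I=[0,1]$. The function
$\mu(x):=\frac12\big(1+(1-x)^{1/3}\big)$ therefore satisfies
$\mu(S(p))=\max\{M(p),\frac12\}$. We claim that~\eqref{composable}
holds with
\[
\Phi(x,y):=1-h\big(\mu(x)\mu(y)\big)\,.
\]
If $M(p)$ and $M(r)$ are both at least~$\frac12$, this follows from
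$M(p\otimes r)=M(p)M(r)$. Otherwise both sides of~\eqref{composable}
equal~$1$.
\end{proof}

This law is of class~$C^1$ on $[0,1)\times[0,1)$, but $D_1\Phi(1,y)$
equals~$1$ for $y=0$ and vanishes for $y>0$. That is exactly the jump
we excluded in Step~1 to obtain $\de=0$. In particular, the regularity
of~$\Phi$ in Theorem~\ref{T.main} cannot be imposed only on the
interior of $I\times I$.

\end{document}
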